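# Learning Halfspaces from Vertically Partitioned Data with Polylogarithmically Many Bits per Example

Claude

*Autonomous unpublished manuscript*

## Abstract

Communication is a central cost of learning from data held by several parties. When the parties hold different examples, the cost of learning a halfspace barely depends on the number of examples. When they hold different features of the same examples, no party can recognize a misclassified example alone, and known methods spend a number of bits per example that is polynomial in the dimension or the inverse margin. We show that polylogarithmically many bits per example suffice. For $N$ examples whose $d$ features are split among $K$ clients, our protocol maximizes the margin up to an additive $\varepsilon$ using $K(N+d^2)\,\mathrm{polylog}(NdK/\varepsilon)$ bits. We also prove that finding any separating halfspace takes $\tilde\Omega(KN)$ bits. This determines the communication complexity, up to logarithmic factors, for $N\ge d^2$ and small inverse-polynomial margins. The protocol keeps a surrogate for the score of each example, and adds sampled examples to a barrier whenever the scores move too much. A description-length argument shows that $\tilde O(d)$ such examples are enough, even though the iterates depend on them.

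## 1 Introduction

A dataset can be distributed by examples (*horizontally*) or by features (*vertically*). The vertical case arises when several institutions keep different records about the same people. We study its most basic learning problem, that of finding a linear separator.

There are $N$ examples $x_i\in\mathbb R^d$ with $\|x_i\|\le1$. Each is split into $K$ blocks of features, and client $k$ holds block $k$ of every example. A server holds the labels $y_i\in\{\pm1\}$. The goal is to approximately attain the maximum margin

$$
\gamma^\star:=\max_{\|w\|\le1}\ \min_{i\in[N]}\ y_i\langle x_i,w\rangle. \tag{1}
$$

In particular, if $\gamma^\star\ge\gamma>0$, we want a halfspace that classifies every example correctly.

Under a horizontal partition, each client can search its own data for a mistake of the current predictor, so only the mistakes need to be sent. Under a vertical partition, the score $\langle x_i,w\rangle$ is a sum of $K$ numbers held by different clients. Finding one mistake among $N$ examples then contains set disjointness, and costs $\Omega(N)$ bits.

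Iterative methods pay this price repeatedly. The perceptron scans the scores up to $\gamma^{-2}$ times. Acceleration reduces this to $\tilde O(\gamma^{-2/3})$ (Carmon et al., 2021), and interior point methods use $\tilde O(\sqrt d)$ scans (Lee and Sidford, 2014). To our knowledge, the following question has remained open:

> *Can a halfspace be learned from vertically partitioned data for roughly the cost of checking a single candidate?*

### 1.1 Our contributions

We show that it can, as soon as $N\ge d^2$.

- We give a protocol that solves (1) to additive error $\varepsilon$ with $\tilde O(K(N+d^2))$ bits. The dependence on $1/\varepsilon$ is polylogarithmic. The protocol applies to any strictly feasible system of linear inequalities whose coefficients are additively shared.
- We obtain a separating halfspace with $\tilde O(K(N+\gamma^{-4}))$ bits, in any dimension.
- We prove a lower bound of $\tilde\Omega(KN)$ bits. The upper bounds are thus optimal up to logarithmic factors when $N\ge\min\{d^2,\gamma^{-4}\}$ and $N^{-O(1)}\le\gamma\le1/(2K+2)$. We do not determine the complexity for smaller $N$.

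### 1.2 Related work

**Horizontally partitioned data.** The communication cost of learning halfspaces was studied by Balcan et al. (2012), Daumé et al. (2012), and Braverman et al. (2021). Vempala et al. (2020) and Ghadiri et al. (2024) treat linear programming. These protocols rely on each constraint being known to one party.

**Vertically partitioned data.** Li et al. (2023) study $\ell_p$ regression, $p\le2$, with additively shared data. Our table of per-example surrogates, updated from compressed differences, is a form of error feedback (Richtárik et al., 2021). Valdeira et al. (2024) use such tables for vertically partitioned data. Their guarantees concern smooth objectives and depend polynomially on the inverse accuracy or the condition number.

**Techniques.** We use the volumetric barrier of Vaidya (1996), combined with a logarithmic barrier as in Vaidya and Atkinson (1993). The closest algorithmic work is that of van den Brand et al. (2020a,b), from which we take the detection of changed slacks by heavy-hitter sketches over dyadic time windows. Their centralized interior point methods also maintain leverage scores and linear system solvers. A distributed simulation of them might be another route to our bound, but we know of none. Our treatment of adaptivity combines description length (Dwork et al., 2015), a martingale union bound (Ben-Eliezer and Yogev, 2020), and the perceptron argument (Novikoff, 1962).

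## 2 Preliminaries

Clients communicate only with the server, and we count the bits sent in both directions. All parties share random bits, and local computation is free.

### 2.1 Problem setup

We reduce (1) to a feasibility problem over $N$ affine functions $s_i(w)=\langle a_i,w\rangle+b_i$, called *rows*. By repeating rows, we assume $N\ge d$. Fix $\varepsilon\in(0,1/4]$ and let

$$
L:=\lceil C_0\ln(NdK/\varepsilon)\rceil,\qquad \kappa:=2^{-L},
$$

where $C_0$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ do not depend on $C_0$, and $\tilde O$ hides powers of $L$.

**Assumption 1 (Additive shares).** Each row is a sum of $K$ affine functions, one known to each client, whose coefficients are multiples of $\kappa$. Every row and every share satisfies $\|a\|+|b|\le1$.

**Assumption 2 (Strict feasibility).** There is a $w^\star$ with $\|w^\star\|\le1-\varepsilon$ and $s_i(w^\star)\ge\varepsilon$ for all $i$.

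The task is to

$$
\text{find } w \text{ with } \|w\|\le1 \text{ and } s_i(w)\ge-\varepsilon \text{ for all } i. \tag{2}
$$

We use two kinds of communication. To *measure* an additively shared number, the clients round their shares to multiples of $\kappa/K$, and the server returns the sum to everyone. The error is at most $\kappa$. All shares that we measure have magnitude $2^{O(L)}$, so a measurement costs $O(KL)$ bits. To *publish* a row is to make it known exactly to everyone, which costs $O(KdL)$ bits.

### 2.2 Sketching

We compress differences of scores with CountSketch.

**Fact 1 (Charikar et al., 2004).** For each integer $b\ge1$, there is a random $\{0,\pm1\}$ matrix with $O(bL)$ rows that has the following property. For any fixed $z\in\mathbb R^N$, its product with $z$ yields an estimate $\hat z$ such that, with probability at least $1-Ne^{-L}$,

$$
\|\hat z-z\|_\infty\le \|z_{-b}\|/\sqrt b .
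$$

Here $z_{-b}$ is $z$ with its $b$ largest entries in magnitude set to zero.

Each $\hat z_i$ is a median of signed entries of the product. Measuring these entries therefore adds at most $\kappa$ to the error.

## 3 Proposed method

We run a cutting-plane method for $\tilde O(d)$ rounds, so we can afford $\tilde O(N/d+d)$ measurements per round on average. Within this budget, a sketch can update all scores to constant relative accuracy if their squared relative changes sum to $\tilde O(N/d)$. The main task is to choose iterates whose scores move this little. The parameters are

$$
\mu=\frac dN,\qquad \eta=\frac1{100L},\qquad \alpha=L^{-4},\qquad \beta=L^{-13},\qquad \Lambda=L^{16}.
$$

**Choosing the iterate.** We keep a set $P$ of published rows, called *cuts*, and a multiset $R$ of published *damping rows*. Initially, $R$ is empty and $P$ consists of the $2d$ auxiliary functions $(2\pm\langle e_j,w\rangle)/3$. Let

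$$
M(w):=\sum_{j\in P}\frac{a_ja_j^\top}{s_j(w)^2},\qquad V(w):=\tfrac12\ln\det M(w).
$$

The iterate is the minimizer of

$$
F(w):=V(w)-\alpha\sum_{j\in P}\ln s_j(w)-\beta\sum_{j\in R}\ln s_j(w)-\ln(1-\|w\|^2) \tag{3}
$$

over the points of the open unit ball where all published rows are positive. Every party can compute it. At the iterate $w$, the *scale* and *width* of row $i$ are

$$
\sigma_i:=|s_i(w)|+\varepsilon,\qquad \omega_i:=\big(a_i^\top M(w)^{-1}a_i\big)^{1/2}.
$$

We call the row *wide* if $\omega_i>8L\sigma_i$.

**Screening.** Each round begins with $6dL$ independent probes. A probe draws a uniform $i\in[N]$ and a uniform $\chi\in\{\pm1\}^d$, and measures $s_i(w)$ and $\pi=\langle a_i,M(w)^{-1/2}\chi\rangle$. It *flags* $i$ if the measured values satisfy $|\tilde\pi|\ge L(|\tilde s_i|+\varepsilon)$. If some row is flagged, we add one such row to $P$ and end the round.

Otherwise, the round is a *checkpoint*. We number checkpoints $n=0,1,\dots$, and write $w_n,m_n,P_n,R_n$ for the iterate, the value $\min F$, and the two collections at the start of checkpoint $n$.

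The *parent* of $n\ge1$ is $p(n)=n-2^\ell$, where $2^\ell$ is the largest power of two dividing $n$. Windows $(p(n),n]$ of equal length are disjoint. With $p=p(n)$, define

$$
k_n:=1+m_n-m_p,\qquad r_i:=\frac{s_i(w_n)-s_i(w_p)}{|s_i(w_p)|+\varepsilon}.
$$

**Estimating movement.** Let $\tilde r_i$ be the value of $r_i$ that would result from measuring the two scores. For each *level* $\delta\in\{2^{-j}:0\le j\le\lceil\frac12\log_2d\rceil\}$, set

$$
A_{n,\delta}:=\{i:|\tilde r_i|\ge\delta\},\qquad W_{n,\delta}:=\mu|A_{n,\delta}|.
$$

A *sample* contains each row independently with probability $\mu$. We draw a sample $Y$, measure its scores at $w_n$ and $w_p$, and compute

$$
\hat W_{n,\delta}:=|Y\cap A_{n,\delta}|,\qquad
\hat G_n:=\frac{7N}{d}\Big(1+\sum_\delta\delta^2\big(2\hat W_{n,\delta}+2L\big)\Big). \tag{4}
$$

**Updating the surrogates.** Checkpoint $n$ has a public table $g^n\in\mathbb R^N$. We obtain $g^0$ by measuring every score. For $n\ge1$, we apply Fact 1, with $b=\lceil2\hat G_n/\eta^2\rceil$, to

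$$
z_i:=\frac{s_i(w_n)-s_i(w_p)}{|g_i^p|+\varepsilon}. \tag{5}
$$

The denominators are public, so $z$ is additively shared. If $|\hat z_i|\ge3\eta$, we measure $s_i(w_n)$ and store it as $g_i^n$. Otherwise, $g_i^n=g_i^p$.

**Damping.** Level $\delta$ raises an *alarm* if $\hat W_{n,\delta}\ge\Lambda k_n/\delta^2$. The scores have then moved much more than the increase in $\min F$ accounts for. We respond by drawing a fresh sample $Z$ and adding $Z\cap A_{n,\delta}$ to $R$. The *weight* of the alarm is $W_{n,\delta}$.

> **Algorithm 1.** Initialize $P$ and $R$, set $n=0$, and repeat for at most $N+1$ rounds:
>
> 1. Compute the minimizer $w$ of (3).
> 2. Screen. If a row is flagged, publish it, add it to $P$, and start the next round.
> 3. Compute $g^n$, using (4) and (5) if $n\ge1$.
> 4. If $\min_i g_i^n\ge-\varepsilon/2$, return $w$. Otherwise, publish a row with $g_i^n<-\varepsilon/2$ and add it to $P$.
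> 5. If $n\ge1$, then for each alarm draw a fresh sample $Z$, measure its scores at $w_n$ and $w_p$, and publish and add to $R$ the rows of $Z\cap A_{n,\delta}$.
> 6. Increase $n$ by one.

The protocol aborts if the domain of $F$ becomes empty or if it would exceed the bit bound of Theorem 1.

## 4 Communication guarantees

Throughout the analysis of Algorithm 1, Assumptions 1 and 2 hold. Let $\mathcal E$ be the event that all of the following are true:

- **(E1)** Every probe satisfies $|\pi|\le L\omega_i/2$.
- **(E2)** At every checkpoint, at most $N/d$ rows are wide.
- **(E3)** Every sample drawn at a checkpoint $n$ meets each of the sets $S=[N]$ and $S=A_{n,\delta}$ in at least $\mu|S|/2-L$ and at most $2\mu|S|+L$ rows.
- **(E4)** Every sketch satisfies the bound of Fact 1.

Appendix A shows that $\Pr(\mathcal E)\ge1-\frac12e^{-L/2}$. We write $w^t,m^t,P^t,R^t$ for the values at the start of round $t$. Round $t$ is *regular* if $\alpha|P^t|+\beta|R^t|\le d$. All earlier rounds are then regular too.

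**Lemma 1 (Movement bound).** Let $u<v$ be rounds, $\rho_j=s_j(w^v)/s_j(w^u)-1$, and $\varphi(x)=\min\{x^2,|x|\}$. Then

$$
\alpha\sum_{j\in P^u}\varphi(\rho_j)+\beta\sum_{j\in R^u}\varphi(\rho_j)\le4(m^v-m^u).
$$

*Proof.* See Appendix B.1.

**Lemma 2 (Progress bound).** On $\mathcal E$, no row is chosen as a cut twice, and $m^{t+1}\ge m^t+1/(36L^2)$. If round $t$ is regular, then $-d\le m^0\le m^t\le3dL$, and hence $t=O(dL^3)$.

*Proof.* See Appendix B.2.

**Lemma 3 (Surrogate accuracy).** On $\mathcal E$, for all $i$ and $n$,

$$
|g_i^n-s_i(w_n)|\le\big(|s_i(w_n)|+\varepsilon\big)/10 .
$$

For $n\ge1$, the sketch and the refreshed entries take $O(L^3\hat G_n)$ measurements.

*Proof.* See Appendix B.3.

Lemma 1 controls only the published rows. The iterates depend on these rows, and could keep them still while moving the others. The next two lemmas limit how often this happens. The *class* of an alarm is the pair formed by its window length and its level. There are at most $L^2$ classes.

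**Lemma 4 (Short descriptions).** For each class there is a decoder, depending on the input but not on the random bits, that maps bit strings to finite sequences of subsets of $[N]$ and has the following property. Suppose that $\mathcal E$ holds and round $t$ is regular. Let $A_1,\dots,A_J$ and $W_1,\dots,W_J$ be the sets and weights of the alarms of this class in rounds $0,\dots,t$. Then some string of length at most $O(dL^{10})+\frac1{100}\sum_eW_e$ decodes to sets $S_1,\dots,S_J$ such that, for each $e$:

1. $\mu|A_e\setminus S_e|\le W_e/100$;
2. at most $W_e/100$ of the damping rows added by alarms $1,\dots,e-1$, counted with multiplicity, lie in $S_e$.

*Proof.* See Appendix B.4.

If the total weight is large, the sets $A_e$ must overlap heavily. Sets with such a short description cannot then avoid the sampled rows.

**Lemma 5 (Total alarm weight).** Outside an event of probability $2L^2e^{-L}$, the following is true for all $t$. If $\mathcal E$ holds and round $t$ is regular, the alarms in rounds $0,\dots,t$ have total weight $O(dL^{12})$.

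*Proof.* See Appendix B.5.

### 4.1 Upper bounds

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 solves (2) with probability at least $1-e^{-L/2}$, using $O\big(K(N+d^2)L^{24}\big)$ bits.

*Proof.* See Appendix C.1.

We have not optimized the exponent of $L$. Returning to (1), we obtain our main result.

**Theorem 2.** For any partition of the features among $K$ clients, each of the following can be done with probability at least $0.9$.

1. Given $\varepsilon\in(0,1]$, find $w$ with $\|w\|\le1$ and $\min_iy_i\langle x_i,w\rangle\ge\gamma^\star-\varepsilon$, using $K(N+d^2)\,\mathrm{polylog}(NdK/\varepsilon)$ bits.
2. Given $0<\gamma\le\gamma^\star$, find $w$ with $y_i\langle x_i,w\rangle>0$ for all $i$, using $K(N+\gamma^{-4})\,\mathrm{polylog}(NK/\gamma)$ bits.

*Proof.* See Appendix C.2.

### 4.2 Lower bound

**Theorem 3.** Let $2\le K<d$, $K\le N$, and $0<\gamma\le1/(2K+2)$. There is a partition of the features for which the following holds. Any protocol that finds a separating halfspace with probability at least $2/3$, whenever $\gamma^\star\ge\gamma$, uses $\Omega(KN/\log^3N)$ bits in the worst case.

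*Proof.* See Appendix C.3.

In this range of parameters, the complexity is therefore $\tilde\Theta(KN)$ whenever $N\ge\min\{d^2,\gamma^{-4}\}$ and $\gamma\ge N^{-O(1)}$. Table 1 compares this with earlier methods, implemented by sending partial scores to the server.

**Table 1.** Leading term in $N$ of the communication used to find a separator, omitting logarithmic factors.

| Method | Bits |
|---|---|
| Sending all features | $Nd$ |
| Perceptron (Novikoff, 1962) | $KN\gamma^{-2}$ |
| Ball acceleration (Carmon et al., 2021) | $KN\gamma^{-2/3}$ |
| Interior point (Lee and Sidford, 2014) | $KN\sqrt d$ |
| Theorem 2 | $KN$ |
| Lower bound (Theorem 3) | $KN$ |

## 5 Conclusions

When there are at least $d^2$ examples, learning a halfspace from vertically partitioned data costs, up to logarithmic factors, one bit per example and client. The same holds for maximizing the margin to inverse-polynomial accuracy. The logarithmic factors of our protocol are large, and it reveals $\tilde O(d)$ examples in full, so we make no claim of practicality or privacy. Whether the $d^2$ term is necessary for $N<d^2$ remains open, as does the extension to sums of nonsmooth losses such as the hinge loss.

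## Appendix A. Preliminaries

**The barrier.** Let $\lambda_j(w)=a_j^\top M(w)^{-1}a_j/s_j(w)^2$, which is at most $1$ for $j\in P$. The volumetric barrier satisfies (Vaidya, 1996; Anstreicher, 1997)

$$
\nabla^2V(w)\succeq\sum_{j\in P}\lambda_j(w)\,\frac{a_ja_j^\top}{s_j(w)^2}. \tag{6}
$$

The auxiliary functions give $M(w)\succeq\frac29I$, so $V\ge-d$. All other terms of $F$ are nonnegative, because $s_j\le1$ on the unit ball.

Thus $F$ is strictly convex and tends to infinity at the boundary of its domain, which contains $w^\star$. It has a unique minimizer, at which its gradient vanishes. Adding rows to $P$ or $R$ shrinks the domain and does not decrease $F$ at any point.

**Greedy approximation.** We use the following form of the perceptron argument.

**Fact 2.** Let $\mathcal H$ be a finite set of vectors and $\tau>0$. For every vector $\xi$ there is a sum $\hat\xi$ of at most $\|\xi\|^2/\tau^2$ terms $\pm\tau f/\|f\|$, with $0\ne f\in\mathcal H$, such that $|\langle f,\xi-\hat\xi\rangle|\le\tau\|f\|$ for all $f\in\mathcal H$.

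To see this, start from $\hat\xi=0$. While some $f$ violates the inequality, add the corresponding term with the sign of $\langle f,\xi-\hat\xi\rangle$. Each addition decreases $\|\xi-\hat\xi\|^2$ by at least $\tau^2$.

**Counting.** There are at most $N+1$ checkpoints. Hence there are at most $L$ window lengths, and each chain $n,p(n),p(p(n)),\dots,0$ has at most $L$ elements. There are also at most $L$ levels.

**Probability of $\mathcal E$.** Each step uses fresh randomness, so the following bounds hold conditionally on the past.

- A probe value $\pi$ is a Rademacher sum with variance $\omega_i^2$. By Hoeffding's inequality, it violates (E1) with probability at most $2e^{-L^2/8}$.
- By the Paley–Zygmund inequality, $|\pi|\ge\omega_i/2$ with probability at least $3/16$. For a wide row this gives $|\pi|>4L\sigma_i$, and the row is flagged. If more than $N/d$ rows are wide, no row is flagged with probability at most $(1-\frac3{16d})^{6dL}\le e^{-L}$.
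- A binomial variable $B$ with mean $W$ satisfies
$$
\mathbb Ee^{B}\le e^{2W},\qquad \mathbb Ee^{-B}\le e^{-W/2}. \tag{7}
$$
So each inequality in (E3) fails with probability at most $e^{-L}$.

A union bound, together with Fact 1, gives $\Pr(\mathcal E^c)=O(N^2Le^{-L})\le\frac12e^{-L/2}$.

On $\mathcal E$, every alarm has $\hat W_{n,\delta}\ge2L$. It therefore satisfies

$$
W_{n,\delta}\ge\frac{\hat W_{n,\delta}}4\ge\frac{\Lambda k_n}{4\delta^2},\qquad |Z\cap A_{n,\delta}|\le3W_{n,\delta}. \tag{8}
$$

## Appendix B. Supporting Lemmas

### B.1 Proof of Lemma 1

Let $w$ minimize $F$, let $w'$ be in its domain, and set $\rho_j=s_j(w')/s_j(w)-1$. Since $\nabla F(w)=0$, the difference $F(w')-F(w)$ is the sum of the Bregman divergences of the terms of $F$. The divergence of $-\ln s_j$ is $\rho_j-\ln(1+\rho_j)\ge\varphi(\rho_j)/4$. Writing $D_V\ge0$ for the divergence of $V$, we get

$$
F(w')-F(w)\ge D_V(w',w)+\frac\alpha4\sum_{j\in P}\varphi(\rho_j)+\frac\beta4\sum_{j\in R}\varphi(\rho_j). \tag{9}
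$$

Apply this to the function $F$ of round $u$, with $w'=w^v$, and use $F(w^v)\le m^v$. ∎

### B.2 Proof of Lemma 2

Let $w=w^t$, $w'=w^{t+1}$, and let $i$ be the new cut. The symbols $F,M,P$ refer to round $t$.

We have $s_i(w)\le\omega_i/2$. For a cut from step 4, Lemma 3, whose proof does not use this lemma, gives $s_i(w)<0$. For a flagged row, (E1) gives

$$
L\omega_i/2\ge L(|s_i(w)|+\varepsilon-\kappa)-\kappa\ge L|s_i(w)|.
$$

Every $j\in P$ has $s_j(w)>0$ and $s_j(w)\ge\omega_j$, so $i\notin P$.

By the matrix determinant lemma,

$$
m^{t+1}\ge F(w')+\frac12\ln\Big(1+\frac{a_i^\top M(w')^{-1}a_i}{s_i(w')^2}\Big). \tag{10}
$$

Let $\rho=(s_j(w')/s_j(w)-1)_{j\in P}$, so that $\|\rho\|^2=(w'-w)^\top M(w)(w'-w)$.

**Case $\|\rho\|_\infty\le1/2$.** Here $M(w')\preceq4M(w)$, and Cauchy–Schwarz gives $0<s_i(w')\le\omega_i(1/2+\|\rho\|)$. By (9) and (10),

$$
m^{t+1}-m^t\ge\frac{\alpha\|\rho\|^2}4+\frac1{4(1+2\|\rho\|)^2}\ge\frac{\sqrt\alpha}{36}.
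$$

For the last inequality, use the first term if $\|\rho\|\ge\alpha^{-1/4}$ and the second otherwise.

**Case $\|\rho\|_\infty>1/2$.** Choose $\theta\in(0,1)$ with $\|\theta\rho\|_\infty=1/2$, attained at some $j$. Put $v=w+\theta(w'-w)$ and $h=\|\theta\rho\|$. By convexity, $F(w')\ge F(v)$.

At each point $u$ of the segment $[w,v]$, the values of the cuts are between $1/2$ and $3/2$ times their values at $w$. Therefore

$$
\frac{|\langle a_j,v-w\rangle|}{s_j(u)}\ge\frac13,\qquad (v-w)^\top M(u)(v-w)\le4h^2 .
$$

Cauchy–Schwarz gives $\lambda_j(u)\ge1/(36h^2)$. By (6), $D_V(v,w)\ge1/(648h^2)$, and by (9),

$$
m^{t+1}-m^t\ge\frac1{648h^2}+\frac{\alpha h^2}4\ge\frac{\sqrt\alpha}{36}.
$$

**Range of the potential.** Since $|P|\le3N$, we have $V(w^\star)\le\frac d2\ln(3N/\varepsilon^2)\le dL$. In a regular round, $m^t\le F(w^\star)\le dL+dL+L\le3dL$. The lower bound $m^0\ge-d$ follows from Appendix A. ∎

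### B.3 Proof of Lemma 3

Let $\delta_0$ be the smallest level, so $\frac1{2\sqrt d}\le\delta_0\le\frac1{\sqrt d}$. We have $|\tilde r_i-r_i|=O(\kappa/\varepsilon^2)\le\delta_0/2$.

If $|\tilde r_i|<\delta_0$, then $r_i^2\le7/d$. Otherwise, $\min\{1,r_i^2\}\le7\delta^2$, where $\delta$ is the largest level with $i\in A_{n,\delta}$. By (E3), $W_{n,\delta}\le2\hat W_{n,\delta}+2L$, and so

$$
\sum_i\min\{1,r_i^2\}\le\hat G_n .
$$

Let $e_n=\max_i|g_i^n-s_i(w_n)|/(|s_i(w_n)|+\varepsilon)$. We show by induction that $e_n$ is at most $8\eta$ times the number of elements in the chain of $n$. This gives $e_n\le8\eta L<1/10$. A freshly measured entry has relative error at most $\kappa/\varepsilon\le8\eta$, which covers $n=0$.

Let $n\ge1$ and $p=p(n)$. Since $e_p\le1/10$, we have $0.9|z_i|\le|r_i|\le1.1|z_i|$, and thus $\sum_i\min\{1,z_i^2\}\le2\hat G_n$. At most $b$ entries of $z$ exceed $1$ in magnitude, so $\|z_{-b}\|^2\le2\hat G_n$. By (E4), $\|\hat z-z\|_\infty\le\eta+\kappa\le2\eta$.

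A refreshed row has $|z_i|\ge\eta$, so there are at most $b$ of them. With the sketch, this makes $O(bL)=O(L^3\hat G_n)$ measurements. Any other row has $|z_i|\le5\eta$, hence $|r_i|\le6\eta$. Its relative error is at most

$$
\frac{e_p+6\eta}{1-6\eta}\le e_p+8\eta. \qquad ∎
$$

### B.4 Proof of Lemma 4

The decoder knows all the rows. It is used only in the analysis, and it maps malformed strings to the empty sequence. All checkpoints below lie in rounds $0,\dots,t$. By Lemma 2, there are $O(dL^3)$ cuts and

$$
\sum_{n\ge1}(m_n-m_{p(n)})\le L\cdot4dL. \tag{11}
$$

For $j\in P_{p(n)}$, write $\rho_j^n=s_j(w_n)/s_j(w_{p(n)})-1$.

**Describing the metrics.** Call a pair $(j,n)$ with $j\in P_n$ a *reset* if $n=0$, or $j\notin P_{p(n)}$, or $|\rho_j^n|>\eta$. At a reset, let $q_j^n$ be the power of two with $s_j(w_n)/q_j^n\in[1,2)$. Otherwise, let $q_j^n=q_j^{p(n)}$. Chains have at most $L$ elements, so

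$$
1/2\le s_j(w_n)/q_j^n\le3. \tag{12}
$$

A cut is new in at most one window of each length. By Lemma 1 and (11), the number of resets is therefore

$$
O(dL^4)+O\big(dL^2/(\alpha\eta^2)\big)=O(dL^8).
$$

The string lists the number of checkpoints, the cuts with their times of arrival, and the resets with the exponents of their $q_j^n$. Each item takes $O(L)$ bits. For the exponents, this holds because $\alpha\ln(1/s_j(w_n))\le m_n+d\le4dL$.

The decoder can now compute

$$
\hat M_n=\sum_{j\in P_n}\frac{a_ja_j^\top}{(q_j^n)^2},\qquad
c_{ij}^n=\frac{a_i^\top\hat M_n^{-1}a_j}{q_j^n},\qquad
\hat\omega_i^n=\Big(\sum_{j\in P_n}(c_{ij}^n)^2\Big)^{1/2}.
$$

We have $(\hat\omega_i^n)^2=a_i^\top\hat M_n^{-1}a_i$. By (12), $\hat\omega_i^n$ is at most twice the width of row $i$ at checkpoint $n$. Also, $a_i=\sum_jc_{ij}^na_j/q_j^n$. Hence, for all $w$,

$$
s_i(w)=\nu_i^n+\sum_{j\in P_n}c_{ij}^n\,\frac{s_j(w)}{q_j^n}, \tag{13}
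$$

where the constant $\nu_i^n$ is known to the decoder.

**Describing the scales.** Define one vector $\xi$, indexed by all pairs $(j,n)$ with $j\in P_n$, by

$$
\xi_{j,n}=\begin{cases}s_j(w_n)/q_j^n&\text{at a reset},\\[2pt] \big(s_j(w_n)-s_j(w_{p(n)})\big)/q_j^n&\text{otherwise}.\end{cases}
$$

Entries of the first kind are at most $2$. Entries of the second kind have magnitude at most $3|\rho_j^n|$, with $|\rho_j^n|\le\eta$. By Lemma 1 and (11), $\|\xi\|^2=O(dL^8)$.

The ratio $s_j(w_n)/q_j^n$ is the sum of the entries $\xi_{j,\cdot}$ along the chain of $n$, up to and including the first reset encountered. By (13),

$$
s_i(w_n)=\nu_i^n+\langle f_{i,n},\xi\rangle,\qquad \|f_{i,n}\|\le\sqrt L\,\hat\omega_i^n,
$$

for vectors $f_{i,n}$ known to the decoder.

Apply Fact 2 to these vectors with $\tau=L^{-1/2}$. It gives $O(dL^9)$ terms, each specified by a sign and a pair $(i,n)$. We append them, using $O(dL^{10})$ bits. The decoder obtains $\hat s_i^n$ with $|\hat s_i^n-s_i(w_n)|\le\hat\omega_i^n$, and sets $\hat\sigma_i^n=|\hat s_i^n|+\hat\omega_i^n$. Then

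$$
\hat\sigma_i^n\ge\max\{|s_i(w_n)|,\hat\omega_i^n\}\qquad\text{for every row}. \tag{14}
$$

Since $\hat\sigma_i^n\le|s_i(w_n)|+2\hat\omega_i^n$, we also have

$$
\hat\sigma_i^n\le33L\big(|s_i(w_n)|+\varepsilon\big)\qquad\text{if row } i \text{ is not wide at checkpoint } n. \tag{15}
$$

**Describing one alarm.** Suppose alarm $e$ occurs at checkpoint $n$ and level $\delta$, and let $p=p(n)$. By (13),

$$
\Delta_i:=s_i(w_n)-s_i(w_p)=\sum_{j\in P_p}c_{ij}^p\psi_j,\qquad
\psi_j:=\frac{s_j(w_n)-s_j(w_p)}{q_j^p}.
$$

Here $|\psi_j|\le3|\rho_j^n|$. Lemma 1 gives $|\psi_j|=O(dL^5)$ and $\sum_j\min\{1,\psi_j^2\}\le36k_n/\alpha$.

We append $n$, and the positions and nearest integers of the entries with $|\psi_j|>1$. After subtracting these integers, the remaining vector has squared norm at most $36k_n/\alpha$. We describe it by Fact 2, using the vectors $(c_{ij}^p)_j$ for $i\in[N]$ and $\tau=\delta/(300L)$.

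The alarm takes $O(Lk_n/(\alpha\tau^2))=O(L^7k_n/\delta^2)$ bits, which is at most $W_e/100$ by (8). The decoder obtains $\hat\Delta_i$ with $|\hat\Delta_i-\Delta_i|\le\tau\hat\omega_i^p\le\tau\hat\sigma_i^p$, and outputs

$$
S_e:=\{i:|\hat\Delta_i|>2\tau\hat\sigma_i^p\}.
$$

**First property.** Let $i\in A_e$ be a row that is not wide at $p$. Then $|r_i|\ge\delta/2$, so (15) gives $|\Delta_i|>4\tau\hat\sigma_i^p$. Thus $i\in S_e$. By (E2) and (8), $\mu|A_e\setminus S_e|\le1\le W_e/100$.

**Second property.** Checkpoints with window length $2^\ell$ are odd multiples of $2^\ell$. Earlier alarms of the class therefore occur strictly before $p$, and the rows they add belong to $R_p$.

If such a row $i$ lies in $S_e$, then $|\Delta_i|>\tau\hat\sigma_i^p\ge\tau s_i(w_p)$ by (14). By Lemma 1, the number of these rows, with multiplicity, is at most $4k_n/(\beta\tau^2)=O(L^{15}k_n/\delta^2)$. By (8), this is at most $W_e/100$. ∎

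### B.5 Proof of Lemma 5

Fix a class. Let $A_e$ and $Z_e$ be the set and the sample of its $e$th alarm, and take both to be empty if that alarm never occurs. The set $A_e$ is determined before $Z_e$ is drawn.

**A fixed string.** Fix a string $c$ that decodes to $S_1,\dots,S_J$. The sets $U_e=\bigcup_{e'>e}S_{e'}$ are not random. Define

$$
H_c=\sum_{e\le J}|Z_e\cap A_e\cap U_e|,\qquad \bar H_c=\mu\sum_{e\le J}|A_e\cap U_e|.
$$

Applying (7) conditionally, one alarm at a time, gives $\mathbb E\exp(\bar H_c/2-H_c)\le1$. By Markov's inequality,

$$
\bar H_c/2-H_c\le2|c|+L \tag{16}
$$

fails with probability at most $e^{-2|c|-L}$. Since $\sum_{\ell\ge0}2^\ell e^{-2\ell}<2$, inequality (16) holds for all strings and all classes, except with probability $2L^2e^{-L}$.

**The string of the actual run.** Suppose this is so, $\mathcal E$ holds, and round $t$ is regular. Let $c$ be the string from Lemma 4, and let $W=\sum_{e\le J}W_e$.

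For a given row $i$, consider the indices $e$ with $i\in A_e\cap S_e$. All but the last of them satisfy $i\in U_e$. The first property thus gives

$$
\bar H_c\ge\mu\Big(\sum_e|A_e\cap S_e|-N\Big)\ge0.99\,W-d.
$$

Each row counted by $H_c$ was added by some alarm and lies in the set $S_{e'}$ of a later one. The second property gives $H_c\le0.01\,W$.

Substituting into (16),

$$
0.485\,W-d/2\le O(dL^{10})+0.02\,W+L .
$$

Hence $W=O(dL^{10})$. Summing over the classes proves the lemma. ∎

## Appendix C. Main Theorems

### C.1 Proof of Theorem 1

We analyze the run without the bit limit. With probability at least $1-e^{-L/2}$, both $\mathcal E$ and the conclusion of Lemma 5 hold. Assume that they do.

**Every round is regular.** Round $0$ is regular. Suppose round $t$ is regular and is not the last. Lemma 2 gives $|P^{t+1}|=O(dL^3)$. Lemma 5 and (8) give $|R^{t+1}|=O(dL^{12})$. Thus

$$
\alpha|P^{t+1}|+\beta|R^{t+1}|=O(d/L)\le d,
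$$

and round $t+1$ is regular.

**Correctness.** Each round that does not return adds a new cut, so the algorithm returns within $N+1$ rounds. By Lemma 2, it uses $O(dL^3)$ rounds.

At the returned point, Lemma 3 gives $s_i(w)\ge-\varepsilon/2-(|s_i(w)|+\varepsilon)/10$ for every $i$. This implies $s_i(w)\ge-2\varepsilon/3$.

**Communication.** By (11), $\sum_nk_n=O(dL^3)$. A level without an alarm has $\delta^2\hat W_{n,\delta}\le\Lambda k_n$. A level with an alarm has $\delta^2\hat W_{n,\delta}\le4W_{n,\delta}$. By (4) and Lemma 5,

$$
\sum_n\hat G_n=\frac Nd\cdot O\Big(dL^4+L\Lambda\sum_nk_n+dL^{12}\Big)=O(NL^{20}).
$$

By Lemma 3, all tables together take $O(NL^{23})$ measurements. By (E3), probes and samples take $O(dL^2)$ measurements per round, or $O(d^2L^5)$ in total. Finally, $O(dL^{12})$ rows are published. The total is $O(KNL^{24}+Kd^2L^{13})$ bits. ∎

### C.2 Proof of Theorem 2

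**Maximizing the margin.** The server first sends the labels to the clients, using $KN$ bits. Let $\varepsilon_0=\varepsilon/16$ be the tolerance for Algorithm 1. For a threshold $\theta\in[0,1]$, consider the additively shared rows

$$
s_i(w)=\big(y_i\langle x_i,w\rangle-\theta\big)/3 .
$$

Rounding the coefficients of the shares to multiples of $\kappa$ changes each row by at most $K(\sqrt d+1)\kappa\le\varepsilon_0$ on the unit ball. The rounded rows satisfy Assumption 1.

Let $w^\circ$ attain (1). If $\theta\le\gamma^\star-7\varepsilon_0$, then $(1-\varepsilon_0)w^\circ$ satisfies Assumption 2. Except with probability $e^{-L/2}$, Algorithm 1 then returns a point with margin at least $\theta-6\varepsilon_0$.

After each run, we measure all $N$ margins of the returned point. We accept $\theta$ if all measured values are at least $\theta-7\varepsilon_0$, and reject it otherwise or if the run aborts. An accepted point has margin at least $\theta-8\varepsilon_0$.

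We bisect $[0,1]$ until the interval has length at most $\varepsilon_0$, starting with $w=0$ as the point for $\theta=0$. Except with probability $O(Le^{-L/2})$, the upper endpoint stays at least $\gamma^\star-7\varepsilon_0$. The point stored for the lower endpoint then has margin at least $\gamma^\star-16\varepsilon_0$. There are $O(L)$ runs, which proves the first claim.

**Removing the dimension.** Let $\Pi\in\mathbb R^{d\times d'}$ be a public Johnson–Lindenstrauss matrix, with $d'=O(\gamma^{-2}\log(2NK))$. With probability at least $0.99$, the map $\Pi^\top$ preserves within a factor $1\pm\gamma/4$ the squared norms of $w^\circ$, the examples, their zero-padded blocks, and the vectors $x_i\pm w^\circ$.

By polarization, the examples $\Pi^\top x_i/2$ then have margin at least $\gamma/8$, witnessed by $\Pi^\top w^\circ/2$. They are additively shared, with shares of norm at most $1$. The preceding argument used no other property of the partition. Applied with $\varepsilon=\gamma/16$, it gives a $w'$ with positive margin, and $w=\Pi w'$ separates the original examples. ∎

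### C.3 Proof of Theorem 3

In set disjointness, client $k$ holds $X_k\subseteq[N]$, and the server must decide whether $\bigcap_kX_k$ is empty. With bounded error, this takes $\Omega(N)$ bits for $K\ge2$ (Kalyanasundaram and Schnitger, 1992), and $\Omega(KN)$ bits for $K=\Omega(\log N)$ (Braverman et al., 2013). By Newman's theorem, shared randomness saves only $O(K\log N)$ bits. Hence $\Omega(KN/\log N)$ bits are needed for all $2\le K\le N$.

**The examples.** Given public signs $\zeta_i\in\{\pm1\}$, let $y_i=1$ and

$$
x_i=\frac1{\sqrt{K+1}}\Big(\mathbf 1[i\notin X_1],\dots,\mathbf 1[i\notin X_K],\ \zeta_i/2\Big),
$$

padded with zeros to dimension $d$. Client $k$ holds coordinate $k$, and client $1$ also holds the remaining coordinates.

Suppose the intersection is nonempty and all its elements have the same sign $\zeta$. Then $(1,\dots,1,\zeta)/\sqrt{K+1}$ has margin at least $1/(2K+2)$. Moreover, coordinate $K+1$ of every separator has sign $\zeta$, because the examples in the intersection vanish in all other coordinates.

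**The reduction.** Suppose a protocol finds separators with $B$ bits. We stop it after $B$ bits on all other inputs. We maintain an interval $I$, initially $[N]$, and client $1$ deletes its elements outside $I$.

Give the two halves of $I$ opposite signs, run the protocol $O(\log\log N)$ times, and keep the half indicated by the majority sign of coordinate $K+1$. If exactly one half contains a common element, that half is kept with probability at least $1-1/(10\lceil\log_2N\rceil)$. If both halves do, either choice preserves a common element.

After $\lceil\log_2N\rceil$ steps, one element remains, and the clients check it directly. This solves disjointness with error at most $1/10$, using $O(B\log N\log\log N+K\log N)$ bits. Therefore $B=\Omega(KN/\log^3N)$. ∎
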